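# Belief-Free Identification of the Discount Factor in Durable Goods Demand with Many Products and Linear Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic demand models are usually estimated with a calibrated discount factor and an assumed forecasting rule. We show that neither is needed in the random coefficients logit model of Gowrisankaran and Rysman (2012) when the number of products is large. Goods are perfectly durable and can be replaced, and flow utility is linear in characteristics. We assume bounded slope coefficients, moment bounds on forecasts, and instruments satisfying a completeness condition. Beliefs may be incorrect and heterogeneous. Sales from one market in one period then identify whether any consumers look ahead, and they identify the discount factor if it is common. If the coefficient on unobserved quality is common, they identify each product's sales to myopic consumers. If, in addition, consumers with equal slopes share a discount factor and beliefs, they identify each type's value function and forecast. As a consequence, cross-validated GMM consistently chooses between myopic demand and demand with a common discount factor bounded away from zero, with nonparametric heterogeneity in both models.

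## 1 INTRODUCTION

Price elasticities and welfare calculations for durable goods depend on whether consumers look ahead and on what they expect. In the standard model, due to Gowrisankaran and Rysman (2012), both are chosen by the researcher. The discount factor is fixed in advance, and forecasts follow an autoregression in an inclusive value. The usual reason is that discount factors are not identified in dynamic discrete choice models without further restrictions (Rust, 1994; Magnac and Thesmar, 2002).

Komiyama and Shimao (2018) propose to let the data decide. They cross-validate the GMM criterion over products and use it to compare static demand with dynamic demand under perfect foresight. They also suggest comparing different forecasting rules. Their consistency theorem assumes that the false model is globally misspecified, which for these models is an identification question. A sufficiently flexible distribution of tastes might make myopic consumers look forward-looking, and a change of beliefs might offset a change of discount factor.

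Existing answers use more information than a typical sales dataset contains. Abbring and Daljord (2020) use exclusion restrictions, and Komarova et al. (2018) use linear payoffs. Both start from known choice probabilities and state transitions. Dubé, Hitsch and Jindal (2014) supply beliefs through a survey. An, Hu and Xiao (2021) recover subjective beliefs from individual choices. Bunting (2022) identifies continuous heterogeneity from individual panels, with the discount factor known. With market-level data, Chou, Derdenger and Kumar (2019) and De Groote and Verboven (2019) estimate the discount factor under rational expectations, without unobserved random coefficients.

This paper answers the question for markets with many products, using market-level data and no model of beliefs or of supply. The idea is that a consumer who can replace a good values its quality according to how long she expects to keep it. Whatever she believes, she will discard a very poor good next period and keep an excellent one indefinitely. The marginal values of quality at these two extremes have ratio $1-\beta$, where $\beta$ is her discount factor. The difficulty is that sales mix unobserved types, and that extreme goods are never offered. We show that the exponentiated value function is analytic and differs from a pure exponential by a bounded amount, uniformly over beliefs that satisfy our moment bounds. The Phragmén–Lindelöf principle then separates the exponential part of aggregate demand from everything that depends on beliefs.

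Theorem 1 is the main result. It assumes logit shocks, perfect durability, replacement, linear utility with bounded slopes, moment bounds on forecasts, and valid and complete instruments. It shows that a single cross-section reveals whether anyone is forward-looking and identifies a common discount factor. With a common coefficient on unobserved quality, it also identifies the sales made to myopic consumers. To our knowledge, this is the first identification of the discount factor in this model that leaves the form of both heterogeneity and beliefs unspecified.

Theorem 2 further assumes that slopes determine discount factors and beliefs. It recovers value functions and forecasts. From an infinite sales history beginning at launch, it also recovers the taste distribution, under a tail condition on the random intercept.

Linearity and replacement cannot simply be dropped. Theorems 3 and 4 give up one of them at a time, in exchange for rational expectations, many markets, narrower heterogeneity and a rank condition. Finally, Theorem 5 returns to finitely many products. Under the conditions of Theorem 1, it proves that the Komiyama–Shimao procedure consistently separates myopic demand from demand with a common discount factor bounded away from zero.

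Several tools are borrowed. The first step applies the inversion and completeness argument of Berry and Haile (2014) across products instead of across markets. Many-product asymptotics come from Berry, Linton and Pakes (2004), and Lu, Shi and Tao (2023) use a large cross-section to recover a market-specific demand function in the static model. Reading moments from derivatives follows Fox et al. (2012). Section 4 uses the separation of product choice from purchase timing in Melnikov (2013), and Euler equations of the kind studied by Kalouptsidi, Scott and Souza-Rodrigues (2021). The inference of discounting from the valuation of a durable's service flow goes back to Hausman (1979).

Section 2 sets up the model and proves the main theorem. Section 3 recovers forecasts and tastes. Section 4 treats nonlinear utility and single purchases. Section 5 treats cross-validation, and Section 6 concludes.

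## 2 IDENTIFICATION FROM ONE CROSS-SECTION

### 2.1 Setup

In each period a market offers $J$ products. Product $j$ has observed characteristics $w_j\in\mathbb R$ and $x_j\in\mathbb R^d$, a price $p_j$, and an unobserved quality $\xi_j$. Write $\delta_j=w_j+\xi_j$. We omit the period index when possible.

Consumers form a finite nonzero measure $M$. Each holds at most one unit, which neither depreciates nor can be resold. While consumer $i$ holds product $j$, she receives $a_i+f_{ij}$ per period, where
$$f_{ij}=\gamma_i\delta_j+b_i'x_j .$$
A non-owner receives zero. Subtracting $a_i$ from every flow leaves choices unchanged, so we treat a non-owner as holding a good with $f=-a_i$.

In each period she either keeps what she has or buys a product, at utility cost $\alpha_ip_j+\log J$. Each option carries an independent, mean-zero, type-I extreme value shock. The term $\log J$ keeps the purchase probability from tending to one as $J$ grows, in the spirit of Ackerberg and Rysman (2005).

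Let $\beta_i$ be her discount factor and put $\lambda_i=1/(1-\beta_i)$. Let $G_{it}(f)$ be the value of leaving the period-$t$ decision with a good of flow $f$. Then
$$I_{it}=\frac1J\sum_{j}\exp\{G_{it}(f_{ijt})-\alpha_ip_{jt}\},\tag{1}$$
$$G_{it}(f)=f+\beta_i\,\mathbb E_{it}\log\{e^{G_{i,t+1}(f)}+I_{i,t+1}\}.\tag{2}$$
The expectation $\mathbb E_{it}$ is subjective. It comes from arbitrary transition kernels for future inclusive values $I_{i,t+k}>0$ and for any signals she expects to see. These kernels do not depend on her own holding or taste shocks. The relevant solution of (2) is the optimal stopping value. It is the increasing limit of the iterates $G^{(n)}$ of (2), started from the value $G^{(0)}(f)=\lambda_if$ of keeping the good forever.

**Assumption 1** (bounded slopes). The vector $(\gamma_i,b_i,\alpha_i,\beta_i)$ lies in a compact set $\Gamma\subset(0,\infty)\times\mathbb R^d\times\mathbb R\times[0,1)$.

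**Assumption 2** (bounded forecasts). There is $K\ge1$ such that every consumer with $\beta_i>0$ satisfies
$$\sum_{k\ge1}\beta_i^k\,\mathbb E_{it}I_{i,t+k}\le K,\qquad \beta_i\,\mathbb E_{it}\log I_{i,t+1}\ge-\log K .$$

The joint distribution of slopes, intercepts, holdings and beliefs is otherwise unrestricted. Assumption 2 covers perfect foresight and rational expectations when $\log I$ is bounded. It also covers stable Gaussian autoregressions for $\log I$ with bounded parameters and current values.

Put $H_i=e^{G_{it}}$, and let $f_i^0$ be the flow of the good that $i$ currently holds. Let $y_j$ be $J$ times the sales of product $j$. The logit formula gives $y_j=D(\delta_j,x_j,p_j)$, where
$$D(\delta,x,p)=\int H_i(\gamma_i\delta+b_i'x)\,e^{-\alpha_ip}\,N(di),\qquad N(di)=\frac{M(di)}{H_i(f_i^0)+I_{it}}.\tag{3}$$
This is exact for every $J$. The function $D$ depends on the whole state of the market, but all products in the market lie on the same $D$.

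In Sections 2–4 we study the large-market limit. The average in (1) becomes an integral against a law $P$ of product-level variables. The researcher knows the distribution across products of $v=(y,w,x,p,z)$, where $z$ is a vector of instruments. A feature is *identified* within a class of markets if any two markets in the class with the same distribution of $v$ share it.

**Assumption 3** (instruments). The law $P$ has compact support and $\mathbb E[\xi\mid z]=0$. If $h$ is real analytic and Lipschitz on $\mathbb R^{d+2}$ and $\mathbb E[h(\delta,x,p)\mid z]=0$, then $h\equiv0$.

The last condition follows from the usual bounded completeness condition when the support of $(\delta,x,p)$ has an interior point. It also holds if $(\delta,x,p)=z+e$, where the support of $z$ has an interior point and $e$ is independent of $z$ with a nowhere vanishing characteristic function. In that case $\mathbb E\,h(\cdot+e)$ is analytic, so it vanishes everywhere. Wiener's Tauberian theorem then gives $\nabla h=0$, and so $h=0$.

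### 2.2 Identification of the Discount Factor

**Theorem 1** (belief-free identification). *Let Assumptions 1–3 hold in one period of one large market.*

*(a) It is identified whether a positive mass of consumers has $\beta_i>0$.*

*(b) Among markets in which consumers share a discount factor $\beta$, that discount factor is identified.*

*(c) Among markets in which consumers share the coefficient $\gamma$, the following are identified: $\gamma$; the null sets, and hence the support, of the population distribution of $(b_i,\alpha_i,\beta_i)$; and each product's sales to consumers with $\beta_i=0$.*

Parts (a) and (b) allow a random coefficient on every variable, including $\xi$. Part (c) imposes the usual restriction of Berry, Levinsohn and Pakes (1995) that $\xi$ has a common coefficient.

### Proof of Theorem 1

We first prove three lemmas. Let $\bar\beta<1$ bound the discount factors in $\Gamma$, and put $\eta=\pi(1-\bar\beta)/2$. When comparing two markets, we enlarge $\Gamma$ and $K$ to serve for both.

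**Lemma 1** (shape of the value function). *Under Assumptions 1 and 2, $H=e^{G_{it}}$ extends holomorphically to the strip $|\operatorname{Im}\zeta|<\eta$. For real $f$ and $|\omega|<\eta$,*

- (H1) $|H(f+\mathrm i\omega)|\le H(f)$;
- (H2) $1\le H'(f)/H(f)\le\lambda$;
- (H3) $0\le H(f)-e^{\lambda f}\le Ke^K$;
- (H4) $H(f)\ge e^f/K$.

*Proof.* If $\beta=0$, then $H(f)=e^f$. Suppose $\beta>0$. For $s\ge t$, let $R_s=\sum_{k\ge1}\beta^k\mathbb E_sI_{s+k}$, which is integrable under $\mathbb E_t$. Put $g_s^{(n)}=G_s^{(n)}-\lambda f$. Since $1+\beta\lambda=\lambda$,
$$g_s^{(n+1)}=\beta\,\mathbb E_s\log\{e^{g_{s+1}^{(n)}}+I_{s+1}e^{-\lambda f}\},\qquad g_s^{(0)}=0 .$$
For $g,c\ge0$ we have $\log(e^g+c)\le g+c$. Induction therefore gives
$$0\le g_s^{(n)}\le g_s^{(n+1)}\le R_se^{-\lambda f}.$$
Thus the limit exists and solves (2), and $g:=G_t-\lambda f$ satisfies $0\le g\le Ke^{-\lambda f}$.

The map $G\mapsto\log(e^G+I)$ is increasing and 1-Lipschitz. By induction, all difference quotients of $G_s^{(n)}$ lie in $[1,\lambda]$. This gives (H2) once differentiability is established below. Dropping the exponential term in (2) gives (H4).

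For $f\ge0$ we have $H-e^{\lambda f}\le e^{\lambda f}ge^g\le Ke^K$. For $f\le0$ we have $H(f)\le H(0)\le e^K$. This proves (H3).

For the extension, we show by induction that $G_s^{(n)}$ is holomorphic on the strip, with
$$|\operatorname{Im}G_s^{(n)}(f+\mathrm i\omega)|\le\lambda|\omega|,\qquad \lambda f\le\operatorname{Re}G_s^{(n)}(f+\mathrm i\omega)\le G_s^{(n)}(f).\tag{4}$$
This is clear for $n=0$. If it holds for $n$, then $u=G_{s+1}^{(n)}(f+\mathrm i\omega)$ has $|\operatorname{Im}u|<\pi/2$, so $e^u$ has positive real part. The principal logarithm of $e^u+I$ is then holomorphic. Its imaginary part is at most $|\operatorname{Im}u|$ in absolute value, and its real part lies between $\operatorname{Re}u$ and $\log(e^{\operatorname{Re}u}+I)$.

These bounds are locally dominated by an integrable variable, so the expectation is holomorphic. Substituting them in (2) gives (4) for $n+1$. The sequence $G_t^{(n)}$ is therefore locally bounded on the strip and converges on the real line. Vitali's theorem gives a holomorphic limit, and (4) gives (H1). ∎

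Let $\mathcal T$ be the set of all $(\gamma,b,\alpha,\beta,H)$ with $(\gamma,b,\alpha,\beta)\in\Gamma$ and $H$ holomorphic on the strip, real on $\mathbb R$, and satisfying (H1)–(H4). By Montel's theorem, $\mathcal T$ is a compact metrizable space under locally uniform convergence of $H$.

By (H4) and bounded characteristics, $I_{it}$ is bounded away from zero. Hence $N$ is finite and has the same null sets as $M$. We regard $N$ as a measure on $\mathcal T$. Let $\mathcal D$ be the set of functions (3) generated by finite nonzero measures on $\mathcal T$. The rest of the proof uses only membership in $\mathcal D$.

By (H1) and (H3), every $D\in\mathcal D$ is real analytic on $\mathbb R^{d+2}$. By (H2), the gradient of $\log D$ is bounded and $\partial_\delta\log D\ge\min_\Gamma\gamma>0$. So $y=D(\delta,x,p)$ has a unique solution $\delta=\varphi_D(y,x,p)$, which is analytic and Lipschitz in $(\log y,x,p)$.

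**Lemma 2** (the cross-section determines $D$). *Let $y=D(\delta,x,p)$ with $D\in\mathcal D$, and let Assumption 3 hold. If $\tilde D\in\mathcal D$ satisfies $\mathbb E[\varphi_{\tilde D}(y,x,p)-w\mid z]=0$, then $\tilde D=D$ on all of $\mathbb R^{d+2}$.*

*Proof.* The function $h(\delta,x,p)=\varphi_{\tilde D}(D(\delta,x,p),x,p)-\delta$ is analytic and Lipschitz. Subtracting $\mathbb E[\delta-w\mid z]=0$ from the hypothesis gives $\mathbb E[h\mid z]=0$. Hence $h\equiv0$. ∎

Thus $D$ is identified, and so is the value of $\delta$ for each product. Now define the sales that would result, at the same weights $N$, if every good were valued as though kept forever:
$$L(\delta,x,p)=\int\exp\{\lambda\gamma\delta+\lambda b'x-\alpha p\}\,dN .$$

**Lemma 3** (separation from beliefs). *If $N$ and $\tilde N$ generate the same $D$, they generate the same $L$. They also have the same image under the map to $(\lambda\gamma,\lambda b,\alpha)$.*

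*Proof.* Fix $(x,p)$. By (H3), $D-L$ and $D-\tilde L$ are bounded in $\delta$. Hence
$$\Phi(\delta):=L(\delta,x,p)-\tilde L(\delta,x,p)=\int e^{\kappa\delta}\,\nu(d\kappa)$$
is bounded on the real line. Here $\nu$ is a finite signed measure with compact support in $(0,\infty)$.

The function $\Phi$ is entire and of exponential type, and it is bounded on the closed left half-plane. It is therefore bounded on the edges of each of the two right quadrants. A holomorphic function of exponential type that is bounded on the edges of a quadrant is bounded inside it, by the Phragmén–Lindelöf principle. So $\Phi$ is bounded on $\mathbb C$, and is constant by Liouville's theorem. It tends to zero as $\delta\to-\infty$, so $\Phi\equiv0$.

Finally, $L$ is the Laplace transform of the stated image measure, and so determines it. ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, both $D$ and $L$ are identified.

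(a) If $\beta=0$, then (H2) and (H3) force $H(f)=e^f$. So $D=L$ when almost everyone is myopic. Otherwise $N(\lambda\ge1+\epsilon)>0$ for some $\epsilon>0$. On that set, (H4) gives
$$H(f)-e^{\lambda f}\ge e^f/K-e^{(1+\epsilon)f}>0$$
for all sufficiently negative $f$. Elsewhere the difference is nonnegative by (H3). Hence $D(\delta,0,0)>L(\delta,0,0)$ for sufficiently negative $\delta$. Almost all consumers are therefore myopic if and only if $D=L$.

(b) For $f\le0$, (H2)–(H4) give $e^f/K\le H(f)\le(1+Ke^K)e^f$. Writing $\gamma_*$ for the essential infimum of $\gamma$, we obtain
$$\lim_{\delta\to-\infty}\delta^{-1}\log D(\delta,0,0)=\gamma_* .\tag{5}$$
With a common discount factor, the same limit for $L$ is $\lambda\gamma_*$. Therefore
$$\beta=1-\lim_{\delta\to-\infty}\frac{\log D(\delta,0,0)}{\log L(\delta,0,0)} .$$

(c) Equation (5) identifies $\gamma$. Given $\gamma$, the vector $(\lambda\gamma,\lambda b,\alpha)$ determines $(b,\alpha,\beta)$. By Lemma 3, the image $\mu$ of $N$ under the map to $(b,\alpha,\beta)$ is identified. It has the same null sets as the population distribution. The part of $y_j$ sold to myopic consumers is
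$$\int_{\{\beta=0\}}\exp\{\gamma\delta_j+b'x_j-\alpha p_j\}\,d\mu ,$$
which is therefore identified. ∎

**Remark 1.** The formula for $\beta$ evaluates $D$ outside the observed range, where it is determined by analyticity. One implication needs no extrapolation. With common $\gamma$, (H2) places $\partial_\delta\log D$ between $\gamma$ and $\gamma/(1-\beta_{\max})$, where $\beta_{\max}$ is the essential supremum of the discount factors. Hence, with extrema taken over observed products,
$$\beta_{\max}\ge1-\frac{\min\partial_\delta\log D}{\max\partial_\delta\log D}.$$

## 3 VALUE FUNCTIONS, FORECASTS AND TASTES

We now recover what consumers expect. Write $\tau=(b,\alpha)$.

**Assumption 4** (types). The coefficient $\gamma$ is common, and $\beta_i$ and $G_{it}$ depend on $i$ only through $\tau_i$.

The second condition holds if consumers with equal slopes share a discount factor, information and beliefs. Their intercepts and holdings may differ freely, because neither enters (2).

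Call a family of probability laws on $\mathbb R$ *tail-ordered* if the difference of any two distinct members, restricted to some half-line $(-\infty,s)$, is nonzero and of one sign. Finite mixtures of normal laws and point masses, with any number of components, form such a family. If the normal parts of two mixtures differ, one normal density dominates the left tail of the difference. Otherwise, take $s$ just above the smallest atom of the difference.

**Theorem 2** (forecasts and tastes). *Let Assumptions 1–4 hold.*

*(a) For almost every $\tau$, the period-$t$ cross-section identifies $\beta(\tau)$, the function $G_t(\cdot\,;\tau)$ and $I_t(\tau)$. If $\beta(\tau)>0$, it also identifies the subjective forecast $\mathbb E_t\log I_{t+1}(\tau)$.*

*(b) Suppose a fixed population $F(da,d\tau)$ starts with no holdings and is observed in all periods $t=1,2,\dots$. Suppose the assumptions hold in every period with the same constants and compact sets. Then the $\tau$-marginal of $F$, including its total mass, is identified. If the laws $F(da\mid\tau)$ belong to a given tail-ordered family, then all of $F$ is identified.*

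*Proof.* (a) The measure $\mu$ from Theorem 1(c) is concentrated on the graph of $\beta(\cdot)$, which is therefore identified almost everywhere. We also write $\mu$ for its $\tau$-marginal. For a multi-index $\mathbf k$ and an integer $l\ge0$, put
$$m_{\mathbf k,l}(f)=\int b^{\mathbf k}\alpha^lH(f;\tau)\,\mu(d\tau).$$
Differentiating (3) gives
$$\partial_x^{\mathbf k}\partial_p^lD(\delta,0,0)=(-1)^l\,m_{\mathbf k,l}^{(|\mathbf k|)}(\gamma\delta).$$
So two markets with the same $D$ have functions $m_{\mathbf k,l}$ that differ by a polynomial. Both functions tend to zero as $f\to-\infty$, so the polynomial vanishes.

The moments determine the compactly supported measure $H(f;\tau)\mu(d\tau)$. Its density with respect to $\mu$ gives $H(f;\tau)$ for all rational $f$ and almost every $\tau$, and then for all $f$ by continuity. Equation (1) gives $I_t(\tau)$.

As $f\to-\infty$, the slope bound implies $G_{t+1}(f)\downarrow-\infty$. Monotone convergence in (2) yields
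$$\beta\,\mathbb E_t\log I_{t+1}=\lim_{f\to-\infty}\{G_t(f)-f\}.\tag{6}$$

(b) Part (a) identifies the probability of keeping a good,
$$\pi_t(f;\tau)=\frac{H_t(f;\tau)}{H_t(f;\tau)+I_t(\tau)} .$$
It also identifies the measure $S_t(d\tau,df)$ of period-$t$ purchases by type and flow. This is the image of $H_t(\gamma\delta+b'x;\tau)e^{-\alpha p}\mu_t(d\tau)\,dP_t$ under $f=\gamma\delta+b'x$. The measure of owners satisfies
$$O_1=0,\qquad O_{t+1}=\pi_tO_t+S_t,$$
so it too is identified.

Put $\Pi_t=\prod_{s\le t}\pi_s$. The non-owners remaining after period $t$ have measure
$$F(d\tau)\int\Pi_t(-a;\tau)\,F(da\mid\tau).\tag{7}$$
By (H3) and (H4), $1-\pi_t(f;\tau)$ is bounded away from zero, uniformly in $t$ and $\tau$, on any set of $f$ that is bounded above. So (7) tends to zero, and $F(d\tau)$ is the limit of the $\tau$-marginals of $O_t$. Subtracting owners from $F(d\tau)$ then identifies the integral in (7) for all $t$ and almost every $\tau$.

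Fix such a $\tau$. Let $\nu$ be the difference of two candidates for $F(da\mid\tau)$, so that $\int\Pi_t(-a)\,d\nu=0$ for all $t$. Suppose $\nu\ne0$. After changing its sign if necessary, there are $s'<s$ such that $\nu\ge0$ on $(-\infty,s)$ and $\nu((-\infty,s'))>0$. Since
$$\partial_f\log\pi_t=G_t'\,(1-\pi_t)\ge1-\pi_t,$$
the function $\Pi_t$ is increasing and $\Pi_t(-s')/\Pi_t(-s)\to\infty$. Hence, for large $t$,
$$\int\Pi_t(-a)\,d\nu\ge\Pi_t(-s')\,\nu((-\infty,s'))-2\,\Pi_t(-s)>0,$$
a contradiction. ∎

**Remark 2.** Equation (6) makes forecasting rules testable. For forward-looking types, perfect foresight requires the forecast to equal the value of $\log I_{t+1}$ recovered from the next cross-section. A first-order autoregression requires it to be affine in $\log I_t$. This supplies a basis for the comparison suggested by Komiyama and Shimao (2018).

## 4 NONLINEAR UTILITY AND SINGLE PURCHASES

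Belief-free identification needs both linearity and replacement. If flow utility is unrestricted, myopic consumers with utility $G_t(f)$ reproduce the period-$t$ cross-section. If consumers buy only once, any positive value of waiting is compatible with any $\beta>0$ under suitable beliefs.

This section shows that rational expectations can substitute for either assumption. We observe a population of large markets. Consumers' information need not be known, except that it includes some observed variable.

### 4.1 Nonlinear Utility

Let the flow be $a_i+u(\delta,x)$, where $u$ is unknown, continuous, strictly increasing in $\delta$, and the same for all consumers, markets and periods. Call $o=(\delta,x)$ a *good*. Put
$$\Lambda_t(o)=G_t(u(o))-\log I_t,$$
the log odds of keeping $o$.

**Assumption 5.**

1. The coefficient $\alpha$ has the same compact support in every market. The discount factor is a function $\beta(\alpha)\le\bar\beta$ that is common to all markets. The function $G_t$ depends on the consumer only through $\alpha$, and does so continuously. Assumption 2 holds.
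2. In periods 1 and 2, $P$ has compact support and $\mathbb E[\xi\mid z]=0$. Every bounded measurable $h$ with $\mathbb E[h(\delta,x,p)\mid z]=0$ vanishes almost surely.
3. In these periods, every good in the support is offered at an interval of prices. Two fixed goods $o,o'$ belong to the support in every market.
4. Period-1 expectations are rational, given information that includes an observed variable $Z$.

**Theorem 3** (nonlinear utility). *Let Assumption 5 hold, and fix $\alpha$ in the support. Put*
$$X=\log(1+e^{\Lambda_2(o)})-\log(1+e^{\Lambda_2(o')}).$$
*If $\mathbb E[X\mid Z]$ is not constant across markets, then $\beta(\alpha)$ and $u(o)-u(o')$ are identified.*

*Proof.* Sales are continuous and strictly increasing in $\delta$. In a given market and period, any other candidate for $\delta$ is therefore a bounded function of $(\delta,x,p)$, with the same conditional mean given $z$. By completeness the two agree. Hence $D$ is identified on the support.

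For each good $\bar o$ in the support,
$$D(\bar o,p)=\int e^{-\alpha p}H_t(u(\bar o);\alpha)\,\mu_t(d\alpha)$$
is a Laplace transform known on an interval. So the measure $H_t(u(\bar o);\alpha)\mu_t(d\alpha)$ is identified. Multiplying it by $e^{-\alpha p}$ and integrating over products identifies $I_t(\alpha)\mu_t(d\alpha)$. The density of the first measure with respect to the second is $e^{\Lambda_t(\bar o)}$. Being continuous, it is identified at every $\alpha$ in the support.

Now subtract (2) at $o'$ from (2) at $o$, and condition on $Z$:
$$\mathbb E[\Lambda_1(o)-\Lambda_1(o')\mid Z]=u(o)-u(o')+\beta(\alpha)\,\mathbb E[X\mid Z].$$
Both conditional means are identified, and they are finite by (H2). Since the second is not constant, the slope and the intercept are determined. ∎

### 4.2 Single Purchases

Suppose now that a consumer leaves the market after buying, as in Komiyama and Shimao (2018), but that products compete with one another. Her type is $\tau=(\gamma,b,\alpha)$. Apart from the logit shocks, buying yields $a+\gamma\delta+b'x-\alpha p-\log J$, and waiting yields $c_t$. Put
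$$I_t=\int e^{\gamma\delta+b'x-\alpha p}\,dP_t,\qquad V_t=\log(e^{c_t}+e^aI_t).$$

**Assumption 6.**

1. Markets are observed for $T\ge3$ periods from launch, and Assumptions 1 and 3 hold in each period.
2. Markets share a finite measure $F(d\tau)$ and continuous functions $a(\tau)$ and $\beta(\tau)$. Each $c_t$ is a continuous function of $\tau$, and $c_t$ and $\log I_t$ are uniformly bounded.
3. For $t<T$, $c_t=\beta\,\mathbb E[V_{t+1}\mid\mathcal F_t]$. The information $\mathcal F_t$ of type $\tau$ contains $\mathcal G_t=\sigma(Z_t;\ c_s,I_s,\ s\le t)$, where $Z_t$ is observed.

The final continuation value $c_T$ is not otherwise restricted. Put $W_t=\mathbb E[V_{t+1}\mid\mathcal G_t]$.

**Theorem 4** (single purchases). *Let Assumption 6 hold, and fix $\tau$ in the support of $F$. Suppose that, for some $t<T$, $W_t$ is not almost surely a function of the fraction of type $\tau$ that has bought by period $t$. Then $\beta(\tau)$, $a(\tau)$ and the realized values $c_1(\tau),\dots,c_T(\tau)$ are identified. If this condition holds for every $\tau$ in the support, then $F$ is identified.*

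*Proof.* Let $M_t$ be the measure of consumers remaining at the start of period $t$. Sales are
$$y=\int e^{\gamma\delta+b'x-\alpha p}\,\mu_t(d\tau),\qquad \mu_t=e^{a-V_t}M_t .$$
This has the form (3) with $\beta=0$. Lemmas 2 and 3 therefore identify $\mu_t$ and $I_t$ in each market.

Let $n_t$ and $m$ be the densities of $\mu_t$ and $F$ with respect to the identified measure $\mathbb E\mu_1$. They have unique continuous positive versions on the support. The logit formula gives
$$M_t-M_{t+1}=I_t\mu_t,\qquad M_{t+1}=e^{c_t-a}\mu_t=e^{V_{t+1}-a}\mu_{t+1}.$$
Hence cumulative sales $C_t=\sum_{s\le t}I_sn_s$ are identified, the fraction that has bought is $C_t/m$, and
$$c_t=a+\log\frac{m-C_t}{n_t},\qquad V_{t+1}=a+\log\frac{m-C_t}{n_{t+1}}.\tag{8}$$
Given $(I_s)_{s\le t}$, the sequences $(c_s)_{s\le t}$ and $(n_s)_{s\le t}$ determine each other. So $\mathcal G_t$ is the same in all observationally equivalent structures. By iterated expectations, $c_t=\beta W_t$.

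Take such a structure, with values $(\tilde\beta,\tilde a,\tilde m)$ at $\tau$. By (8), its $c_t$ and $V_{t+1}$ both exceed the true ones by
$$\Delta_t=\tilde a-a+\log\frac{\tilde m-C_t}{m-C_t}.$$
Its Euler equation reads $\beta W_t+\Delta_t=\tilde\beta(W_t+\Delta_t)$, that is,
$$(\tilde\beta-\beta)W_t=(1-\tilde\beta)\Delta_t,\qquad t<T.\tag{9}$$
The right side is a function of $C_t$, so the hypothesis forces $\tilde\beta=\beta$. Then $\Delta_1=\Delta_2=0$. Since $C_1<C_2$, this implies $\tilde m=m$ and $\tilde a=a$. Equation (8) gives each $c_t$. ∎

Some variation in forecasts is necessary. If $W_t$ equals one constant for all $t<T$, then (9) can be solved for every $\tilde\beta$ by keeping $m$ and shifting $a$.

## 5 CROSS-VALIDATION BETWEEN STATIC AND DYNAMIC DEMAND

We return to the model of Section 2, with one period and finitely many products.

**Assumption 7** (large-market sequence). Assumptions 1 and 2 hold with the same $\Gamma$ and $K$ for all $J$. The vectors $(\log y_j,w_j,x_j,p_j,z_j,\xi_j)$ lie in a fixed compact set. Their empirical distribution converges weakly to a law $P$ that satisfies Assumption 3.

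This is a condition on the realized products. Prices may be set jointly, and products need not be independent.

By (H3), (H4) and the bound on $\log y_j$, the total mass of $N$ stays in a compact subinterval of $(0,\infty)$. Fix such an interval, and restrict all measures below to it. Define three classes of functions (3), according to where $N$ is concentrated:

- $\mathcal D_1$, the static model: on $\{\beta=0\}$;
- $\mathcal D_2$, the dynamic model: on a single value of $\beta$ that is at least a given $\beta_0>0$;
- $\mathcal D_c$: on any single value of $\beta$.

In each class $N$ is otherwise an arbitrary measure on $\mathcal T$. Fitting a class therefore involves no forecasting rule and no Bellman equation.

Let $\psi$ map the compact range of $z$ continuously into $\ell^2$, with coordinates that span a dense set of continuous functions. Suitably weighted monomials will do. For a set $S$ of products, define
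$$Q_S(D)=\Big\|\frac1{|S|}\sum_{j\in S}\{\varphi_D(y_j,x_j,p_j)-w_j\}\,\psi(z_j)\Big\|^2 .$$

The $(k,r)$-cross-validation of Komiyama and Shimao (2018), with fixed $1\le k<r$, now takes the following form.

1. Divide the products at random into $r$ folds of equal size, up to rounding.
2. For each union $S$ of $r-k$ folds, minimize $Q_S$ over each model. Evaluate $Q_{S^c}$ at the minimizer.
3. Select the model with the smaller average validation score.

In their MPEC terminology, $N$ is the model variable and the $\xi_j$ are observation-specific.

**Theorem 5** (consistency). *Let Assumption 7 hold, and let $J\to\infty$.*

*(a) If consumers are myopic for all $J$, or share a discount factor of at least $\beta_0$ for all $J$, then cross-validation selects the corresponding model with probability tending to one.*

*(b) If consumers share a fixed discount factor $\beta$, then the discount factor of any full-sample minimizer over $\mathcal D_c$ converges to $\beta$.*

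*Proof.* Measures on the compact space $\mathcal T$ with mass in the fixed interval form a weakly compact set. Concentration on a single value of $\beta$ in a closed set is preserved under weak limits. Weak convergence of $N$ implies pointwise convergence of $D$. This convergence is locally uniform, because the functions $\log D$ are uniformly Lipschitz.

Hence $\mathcal D_1$, $\mathcal D_2$ and $\mathcal D_c$ are compact, and $D\mapsto\varphi_D$ is continuous. The proof of Theorem 1(a) applies to all of $\mathcal D$, so $\mathcal D_1$ and $\mathcal D_2$ are disjoint.

Let $D_J$ be the true function, and let $D_0$ be a limit point of $(D_J)$. Since $y_j=D_J(\delta_j,x_j,p_j)$ for all $j$, we have $y=D_0(\delta,x,p)$ almost surely under $P$. The population criterion
$$Q(D)=\big\|\mathbb E[\{\varphi_D(y,x,p)-w\}\psi(z)]\big\|^2$$
is continuous. By the choice of $\psi$ and Lemma 2, it vanishes only at $D_0$. So $D_0$ is the only limit point, and it belongs to the true model.

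The mean of a bounded function over a random fold differs from its full-sample mean by $O_p(J^{-1/2})$. The moment functions, indexed by $D$, form a compact set of continuous $\ell^2$-valued functions on a compact domain. Approximating this set by a finite net, and $\psi$ by finitely many coordinates, gives
$$\sup_{D\in\mathcal D_c}|Q_S(D)-Q(D)|\xrightarrow{p}0\tag{10}$$
for every nonempty union $S$ of folds.

For the true model, each training minimum is at most $Q_S(D_0)$, which tends to zero in probability. Applying (10) to $S$ and to $S^c$ shows that its validation scores also tend to zero. The false model is compact and excludes $D_0$, so $Q$ has a positive minimum on it. By (10), its validation scores are bounded away from zero with probability tending to one. This proves (a).

For (b), the full-sample version of (10) shows that minimizers converge to $D_0$. The pairs $(D,\beta)$ arising in $\mathcal D_c$ form a compact set. By the proof of Theorem 1(b), this set is the graph of a function of $D$. That function is therefore continuous, and (b) follows. ∎

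**Remark 3.** The same proof applies to in-sample comparison, so Theorem 5 claims no advantage for sample splitting. Its content is that the false model is globally misspecified even when both models have nonparametric heterogeneity. This is the hypothesis that the existing consistency theorem leaves to be checked.

## 6 CONCLUSION

With many products, replacement purchases, logit shocks and linear utility, one cross-section of sales shows whether consumers look ahead. Given valid and complete instruments and the stated bounds, it identifies a common discount factor without a model of beliefs. When the coefficient on unobserved quality is common and slopes determine discount factors and beliefs, it also identifies what each type expects.

These results are about identification and consistency. Recovering $D$ outside the observed range is ill posed, and we give no convergence rate. We also leave open markets with few products, including the independent-product specification estimated by Komiyama and Shimao (2018), and the comparison of static with dynamic pricing.
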